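# HOW MUCH TIMING CAN BE LEARNED? A BOTTLENECK IN THE KERNELS OF SPARSELY ACTIVE SPIKING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of the timing in its input can a spiking neural network (SNN) learn to use? Wide Gaussian SNNs are sensitive to spike times, but sensitivity does not say what can be learned from a feasible number of examples. We study the infinite-width kernel of a feedforward network of fixed depth $L$, with any one neuron model and any one synaptic filter per layer. The input is $d$ iid spike trains obeying a leverage bound, which for single spikes allows $d^\beta$ time bins with $\beta<1$. Suppose that a constant fraction of each layer is silent; in hidden layers a weaker variability condition suffices. Then predictors of polynomial norm can use only a $d^{o(1)}$-dimensional space of functions of any fixed set of input trains. The dimension is $O(\log d)$ for one hidden layer, $\exp O(\sqrt{\log d})$ for two, and $\exp O(\log d/\log_{(L-1)}d)$ beyond, with an iterated logarithm in the denominator. Purpose-built neurons satisfying the variability condition attain each rate. As a consequence, gradient descent on the readout needs superpolynomially many examples to detect almost any given lag between two spikes, whereas one layer with random synaptic delays learns every lag from $d^4$ examples. The results concern the kernel regime, not training that reshapes hidden features.

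## 1 INTRODUCTION

A spike that can fall in any of $T$ bins offers $T$ independent features where its count offers one. This is a main argument for computing with spike times. Trained SNNs do exploit timing, but they do so markedly better when given synaptic or axonal delays (Hammouamri et al., 2024; Yu et al., 2026). It is natural to ask what a network without delays is missing.

Anonymous (2026) provides a setting in which to ask this precisely. That paper derives the temporal neural-network Gaussian-process (NNGP) kernel of wide leaky integrate-and-fire (LIF) networks, and shows that inputs with equal counts can be separated even by a rate readout. It leaves open when training aligns timing with a task. A kernel that separates two inputs may still need an astronomical sample to exploit the difference.

One might expect only a polynomial cost. Whether two neurons fire a given interval apart is a quadratic function of the raster, and fully connected kernels learn low-degree polynomials from polynomially many examples. A membrane attenuates high frequencies only polynomially. Depth, or a better neuron model, might be expected to repair whatever loss remains.

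We show that under a sparsity condition the cost is superpolynomial, for every neuron model and every fixed depth. Because one weight acts at all times, two neurons in a layer have nearly the same temporal tuning. To leading order they differ only through the input-independent part of their drive. In the first layer that part is a single number, the sum of the incoming weights. Deeper layers form polynomials of such numbers, then polynomials of those polynomials. The resulting sources of diversity are indexed by rooted trees of bounded height. Their strength decays exponentially with the size of the tree, while the number of trees grows subexponentially. *Our contributions are:*

i. We bound the number of timing features learnable at polynomial cost by $d^{o(1)}$, for iid inputs and layers satisfying Assumptions 1 and 2. The bound covers readout training, Bayesian inference in the wide limit, and linearized training of all weights for differentiable neurons.

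ii. We verify the hidden-layer assumption for LIF networks with fixed physical parameters and inputs with bounded count moments, as the time step is refined.

iii. We show that the bound is attained at every depth, up to its constant, by purpose-built causal neurons.

iv. We prove a superpolynomial separation in sample complexity between readout training with and without random synaptic delays.

## 2 Related Work

**Wide-network limits.** We use the model of Anonymous (2026), which extends the NNGP limit (Lee et al., 2018) to spike paths. Its deficiency bound concerns targets outside the range of the kernel, whereas ours applies inside that range. Tangent kernels are due to Jacot et al. (2018) and were extended to surrogate gradients by Eilers et al. (2024). Hermite expansions of deep kernels and their branching structure appear in Daniely et al. (2016) and Liang & Tran-Bach (2022). The distinction between frozen and fluctuating drive is classical (van Vreeswijk & Sompolinsky, 1998). Our tree expansion combines these two ideas.

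**Kernel lower bounds.** Standard barriers rest on the degree of the target (Ghorbani et al., 2021) or the dimension of the target class (Kamath et al., 2020). Xiao (2022) shows how convolutional structure changes the polynomial exponents. Our hard targets have degree at most two and span a space of polynomial dimension, so degree and dimension give only polynomial bounds for them.

**Delays and heterogeneity.** Delay lines for coincidence detection go back to Jeffress (1948), and adjustable delays increase the VC dimension of a neuron (Maass & Schmitt, 1999). Heterogeneous neurons improve learning empirically (Perez-Nieves et al., 2021) and have been studied through memory capacity (Chakraborty & Mukhopadhyay, 2023). Our capacity counts accessible orthogonal targets, in the spirit of Dambre et al. (2012). Recent work on causal regions measures what SNNs can represent (Dold et al., 2026; Singh et al., 2026). We know of no earlier superpolynomial separation of this kind for learning with and without delays.

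## 3 From the Temporal Kernel to a Timing Capacity

We first define the capacity (Section 3.1) and state the hypotheses (Section 3.2). We then bound it (Section 3.3), show that the bound is attained (Section 3.4), and remove it with delays (Section 3.5).

### 3.1 Setup: layers, predictors and capacity

The input is $X=(\mathbf x_1,\dots,\mathbf x_d)$, with $\mathbf x_i\in\{0,1\}^T$ iid of law $\nu$. Put $n_0=d$ and $\mathbf S^0_i=\mathbf x_i$. For $1\le\ell\le L$,

$$\mathbf S_i^{\ell}=\Psi_\ell(\mathbf H^\ell_i),\qquad \mathbf H_i^{\ell}=\mathbf b_\ell+\sum_{j=1}^{n_{\ell-1}}\Big(\frac{\mu_\ell}{n_{\ell-1}}+\frac{\sigma_\ell\, G^\ell_{ij}}{\sqrt{n_{\ell-1}}}\Big)\mathbf A_{\ell-1}\mathbf S_j^{\ell-1}. \tag{1}$$

The $G^\ell_{ij}$ are independent standard Gaussians and $\sigma_\ell>0$. The filters $\mathbf A_\ell\in\mathbb R^{T\times T}$ and biases $\mathbf b_\ell\in\mathbb R^T$ are arbitrary but do not depend on $X$. The neuron $\Psi_\ell:\mathbb R^T\to[0,1]^T$ is any measurable map. The main example is hard LIF,

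$$u_t=\lambda u_{t-1}+h_t-\rho s_{t-1},\qquad s_t=\mathbf 1\{u_t\ge\vartheta\},\qquad u_0=s_0=0, \tag{2}$$

with $\lambda\in[0,1]$. Since all synapses of a layer share one filter, (1) has no synapse-specific delays.

As the hidden widths tend to infinity, the neuron averages of $\mathbf S^\ell_i(X)$ and $\mathbf S^\ell_i(X)\mathbf S^\ell_i(X')^\top$ converge to limits $\mathbf m^\ell(X)$ and $\mathbf Q^\ell(X,X')$ (Appendix A.1). A temporal readout $\mathbf a$ gives the kernel $K=\mathbf a^\top\mathbf Q^L\mathbf a$. We scale $\mathbf a$ so that $K(X,X)\le1$, as holds for the rate readout. We then let $d\to\infty$ at fixed $L$. The horizon, input law, filters and neurons may all depend on $d$.

Write $\|f\|_K$ for the reproducing-kernel norm and $\|f\|_2$ for the norm of $L^2(\nu^d)$. Given $n$ labels in $[-1,1]$, one pass of stochastic gradient descent (SGD) on the readout returns $\|f\|_K^2\le n$ (Appendix A.6). Ridge regression with penalty $\gamma\|f\|_K^2$ on the summed squared loss returns $\|f\|_K^2\le n/\gamma$. This is also the wide limit of the Bayesian posterior mean over all weights, with noise variance $\gamma$ (Hron et al., 2020). Polynomial $n$ and $1/\gamma$ thus give polynomial norm.

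A *motif* of order $r$ is a function of $\mathbf x_1,\dots,\mathbf x_r$. Motifs form the space $\mathcal M_r=L^2(\nu^r)$. With $X'$ an independent copy of $X$, define on it the quadratic form

$$\Lambda(\phi)=\mathbb E[\phi(X)K(X,X')\phi(X')]=\sup_{\|f\|_K\le1}\big(\mathbb E[f\phi]\big)^2 .$$

The *timing capacity* $\operatorname{Cap}_r(\varepsilon)$ is the number of eigenvalues of $\Lambda$ that are at least $\varepsilon$. Let $U$ be the span of their eigenvectors. Projecting $f-\phi$ onto the complement of $U$ in $\mathcal M_r$ gives, for every predictor $f$ and motif $\phi$,

$$\|f-\phi\|_2\ \ge\ \operatorname{dist}(\phi,U)-\sqrt\varepsilon\,\|f\|_K. \tag{3}$$

The space $U$ is fixed by the architecture and the input law, before any task is chosen.

### 3.2 Many inputs and sparse activity

Fix constants $\alpha,\delta\in(0,1)$. Call a probability *negligible* if it is $O(d^{-q})$ for every $q$.

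**Assumption 1** (Inputs). An input neuron is silent with probability at least $2\delta$. Every $\mathbf x$ in the support of $\nu$ has leverage $\mathbf x^\top\mathbf Q_\nu^{+}\mathbf x\le d^{1-\alpha}$, where $\mathbf Q_\nu=\mathbb E_\nu[\mathbf x\mathbf x^\top]$.

Our running example is the *latency code*: a neuron is silent with probability $1/2$, and otherwise fires once in a uniformly chosen bin. Its leverage is at most $2T$, so $T\le d^\beta$ is allowed for any $\beta<1$. Bernoulli trains with a fixed mean count have leverage $O(T^2)$ and allow any $\beta<1/2$.

**Assumption 2** (Variability). Outside an event of negligible probability, for $1\le\ell<L$ and all $\mathbf u\in\mathbb R^T$,

$$\big(\mathbf u^\top\mathbf A_\ell\mathbf m^\ell(X)\big)^2\le(1-\delta)\,\mathbf u^\top\mathbf A_\ell\mathbf Q^\ell(X,X)\mathbf A_\ell^\top\mathbf u. \tag{4}$$

By Cauchy–Schwarz, (4) holds whenever a fraction $\delta$ of layer $\ell$ is silent on input $X$. The other neurons may fire arbitrarily often. Nothing is assumed of the last hidden layer, so the assumption is empty for $L=1$.

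**Proposition 3.1** (LIF layers stay sparse). *Let the hidden neurons follow (2), with $\vartheta,\rho,\sigma_\ell>0$ and $\mu_\ell$ independent of $d$, nonpositive biases, and $\lambda^T$ bounded away from zero. Let the filters have nonnegative entries and bounded column sums. If each moment of the input spike count is bounded uniformly in $d$, then Assumption 2 holds for some $\delta>0$.*

The condition on $\lambda$ holds when the membrane time constant is a fixed fraction of the observation window, and for the integrator $\lambda=1$. The proof compares the membrane with Brownian motion (Appendix A.4).

### 3.3 The timing bottleneck

Let $\log_{(j)}$ be the $j$-fold iterated logarithm, and put

$$B_1(C)=C\log d,\qquad B_2(C)=e^{C\sqrt{\log d}},\qquad B_L(C)=\exp\Big(\frac{C\log d}{\log_{(L-1)}d}\Big)\quad(L\ge3).$$

Each of these is $d^{o(1)}$.

**Theorem 3.2** (Timing bottleneck). *Fix $L$, $r$ and $p>0$. Under Assumptions 1 and 2 there is $C=C(L,r,p,\alpha,\delta)$ such that, for all large $d$,*

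$$\operatorname{Cap}_r(d^{-p})\le B_L(C). \tag{5}$$

*The same bound holds with $K$ replaced by the neural tangent kernel $\Theta$ of all Gaussian weights, provided the neuron maps are $C^1$ with bounded derivatives and $\Theta(X,X)\le d^p$ for all $X$.*

The constant does not depend on the horizon, the filters or the neuron model. Increasing the polynomial budget changes only $C$. For the tangent kernel, (3) applies to the output change produced by any weight displacement of polynomial norm in the linearized network, whether it comes from exact or surrogate gradients.

The proof expands the feature map over trees with two kinds of leaves, constant and signal. Variability makes trees with many constant leaves exponentially weak. Independent rasters are nearly uncorrelated, which suppresses trees with many signal leaves. By exchangeability of the inputs, each remaining tree sees only boundedly many motifs. Counting trees gives (5) (Appendices A.1–A.3).

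### 3.4 What depth can add

**Theorem 3.3** (The bound is attained). *For each $L$ there are $c>0$ and networks (1), with latency-coded inputs in an initial window, causal filters and causal binary-output neurons, that satisfy Assumptions 1 and 2 and have $\operatorname{Cap}_1(d^{-2})\ge B_L(c)$ for all large $d$.*

The construction assigns a different temporal frequency to each tree of constant leaves (Appendix A.5). Its neurons are designed for this purpose and are not LIF. Together the two theorems give a strict hierarchy: every added layer increases the best possible capacity, and no fixed depth makes it polynomial.

### 3.5 Random delays remove the bottleneck

Take $L=1$ in (1), but delay the train arriving at each synapse by an independent uniform number of bins in $\{0,\dots,T-1\}$. The number of synapses is unchanged and the delays are not trained. Use $\mathbf A_0=\mathbf I$, $\mathbf b_1=\mathbf 0$, $\mu_1=0$, $\sigma_1=1$, the neuron (2) with $\lambda=\rho=0$ and $\vartheta=(8T)^{-1/2}$, and read out the last bin.

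**Theorem 3.4** (Learning with delays). *For the latency code with $T\le d/2$ and any $\phi\in\mathcal M_r$, averaged one-pass SGD on the readout of this infinitely wide network, given $n$ examples $(X,\phi(X))$, returns $\bar f$ with*

$$\mathbb E\|\bar f-\phi\|_2^2\le C_r\Big(\frac{(dT)^r}{n}+\frac Td\Big)\|\phi\|_2^2 .$$

The proof is in Appendix A.6.

## 4 Consequences for Timing Tasks

Use the latency code with $T=\lfloor d^\beta\rfloor$, $0<\beta<1$, and write $t_i$ for the spike time of input $i$. For $1\le q\le T$ consider the *lag task* $\mathbf 1\{t_1-t_2\equiv q \bmod T\}$ and the *deadline task* $\mathbf 1\{t_1\le q\}$. Each is zero if a neuron involved is silent.

**Corollary 4.1** (Separation). *Fix $L$ and $p$, and let a network (1) satisfy Assumption 2.*

*(a) For all but $d^{o(1)}$ of the $T$ lag tasks $\phi$, every $f$ with $\|f\|_K\le d^p$ has $\|f-\phi\|_2^2\ge(1-o(1))\|\phi\|_2^2$.*

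*(b) For some deadline task, every such $f$ has squared error at least $d^{-o(1)}$, and at least $c/\log d$ if $L=1$.*

*(c) The network with random delays learns each of these tasks to expected relative squared error $O(d^{\beta-1})$ from $d^4$ examples.*

*Proof.* Take $r=2$ and $\varepsilon=d^{-2p-4}$, so that the last term of (3) is at most $d^{-2}$. By Theorem 3.2, $\dim U\le D:=\lceil B_L(C)\rceil$.

(a) The lag tasks are orthogonal, with squared norm $1/(4T)$. After normalization, their squared projections onto $U$ sum to at most $D$. At most $D\log d$ of these exceed $1/\log d$, and (3) applies to the rest.

(b) Choose $m=2D$ disjoint intervals of $\lfloor T/m\rfloor$ bins. The indicators that $t_1$ lies in them are orthogonal and have squared norm at least $1/(4m)$. Each is a deadline task or a difference of two. If all deadline tasks lie within $\eta$ of $U$, the normalized indicators lie within $4\eta\sqrt m$ of $U$. Their squared distances sum to at least $m-D$. Hence $\eta^2\ge1/(64D)$, and (3) applies.

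(c) This follows from Theorem 3.4. □

Thus, without delays, SGD on any polynomial sample does asymptotically no better on a typical lag than predicting zero.

**Richer readouts and cell types.** A convex combination of $R$ kernels covered by Theorem 3.2 has capacity at most $R\,B_L(C)$, as one sees by intersecting the $R$ complements. A last layer must therefore contain $T^{1-o(1)}$ cell types to resolve all $T$ spike times, even if each type has its own filter and neuron model. Training a separate readout weight for every neuron and every bin corresponds to $R=T$. It still leaves all but $T^{1+o(1)}$ of the $T^2$ events $\{t_1=q,\ t_2=q'\}$ unlearnable in the sense of (a).

## 5 Conclusion

The kernel of a wide SNN can be sensitive to spike times and still make almost all functions of them superpolynomially expensive to learn. Under our two assumptions, the largest possible number of affordable timing features is governed by the number of trees of bounded height. Random synaptic delays restore polynomial sample complexity for latency-coded motifs.

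The claims cover feedforward Gaussian networks of fixed depth, iid input trains and the infinite-width limit. They do not cover recurrence, growing depth, or surrogate-gradient training through an exactly hard threshold. Nor do they cover feature learning: a leaky neuron with one large, well-chosen weight can already test whether a spike is late. A network that satisfies our assumptions and learns most lags from polynomial data must do so outside the kernel regimes treated here.

## AI USE STATEMENT

This paper, including its proofs, was written by a generative AI system. It reports no experiments, and the proofs have not been machine-checked.

## A PROOFS

Section A.1 expands the wide network over trees. Section A.2 shows that large trees are weak, and Section A.3 counts the small ones. Sections A.4–A.6 prove Proposition 3.1, Theorem 3.3 and Theorem 3.4.

### A.1 The wide limit as a tree expansion

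**Features.** Let $\mathcal H_0=\mathbb R^d$ with $\langle u,v\rangle=d^{-1}\sum_iu_iv_i$. Given $\mathcal H_{\ell-1}$, let $W_\ell$ be the centered Gaussian process on it with $\mathbb E[W_\ell(u)W_\ell(v)]=\langle u,v\rangle$. Let $\mathcal H_\ell$ be the space of square-integrable functions of $W_\ell$. In every space, $\mathbb 1$ denotes the constant function. Put $S^0_t(X)=(x_{i,t})_{i\le d}$ and

$$\mathbf S^\ell(X)=\Psi_\ell\Big(\mathbf b_\ell+\mu_\ell\langle\mathbf A_{\ell-1}\mathbf S^{\ell-1}(X),\mathbb 1\rangle+\sigma_\ell W_\ell\big(\mathbf A_{\ell-1}\mathbf S^{\ell-1}(X)\big)\Big)\in\mathcal H_\ell^T, \tag{6}$$

where $W_\ell$ and the inner product act coordinatewise. Define $m_t^\ell=\langle S^\ell_t,\mathbb 1\rangle$ and $Q^\ell_{tq}(X,X')=\langle S_t^\ell(X),S_q^\ell(X')\rangle$.

This is the recursion of Anonymous (2026, Theorem 3.2), and it is the wide limit for general $\Psi_\ell$ too. To see this, stack the finitely many possible inputs. Suppose that the empirical moments of a layer converge in probability, and that with probability tending to one all its paths lie in the range of the limiting second moment. Both hold at the input layer. The next drives are conditionally iid Gaussian. With probability tending to one their law has the same affine support as the limiting law, so it is equivalent to that law and approaches it in total variation. Since outputs are bounded, both properties pass to the next layer.

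With $F(X)=\mathbf a^\top\mathbf S^L(X)$ we have $K(X,X')=\langle F(X),F(X')\rangle$. Predictors are the functions $\langle v,F(\cdot)\rangle$, with norm at most $\|v\|$, and

$$\Lambda(\phi)=\big\|\mathbb E[\phi(X)F(X)]\big\|^2. \tag{7}$$

**Wiener chaos.** We use three standard facts (Janson, 1997, Chapters 2–5).

(W1) $\mathcal H_\ell=\bigoplus_{j\ge0}\operatorname{Sym}^j\mathcal H_{\ell-1}$, with $\operatorname{Sym}^0=\mathbb R\mathbb 1$. For a closed subspace $E$, the square-integrable functions of $W_\ell|_E$ form $\bigoplus_j\operatorname{Sym}^jE$. If $(e)$ is an orthonormal basis of $\mathcal H_{\ell-1}$, the normalized Hermite products in the variables $W_\ell(e)$ form an orthonormal basis of $\mathcal H_\ell$.

(W2) A contraction $P$ of $\mathcal H_{\ell-1}$ induces the contraction $\Gamma(P)=\bigoplus_jP^{\otimes j}$ of $\mathcal H_\ell$, and $\Gamma$ respects products and adjoints. If $P$ is an orthogonal transformation, $\Gamma(P)$ substitutes $W_\ell(Pv)$ for $W_\ell(v)$. In general $\langle g(W_\ell(\mathbf v)),\Gamma(P)g'(W_\ell(\mathbf v'))\rangle=\mathbb E[g(\mathbf Y)g'(\mathbf Y')]$. Here $\mathbf Y,\mathbf Y'$ are jointly Gaussian, with the original marginals and cross-covariances $\langle v_t,Pv'_q\rangle$.

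(W3) A Gaussian polynomial of degree at most $j$, scalar or vector valued, satisfies $\|\cdot\|_{L^q}\le(q-1)^{j/2}\|\cdot\|_{L^2}$ for $q\ge2$.

**Trees.** Fix an orthonormal basis of $\mathcal H_0$ containing $\mathbb 1$. By (W1), basis vectors of $\mathcal H_\ell$ correspond to finite multisets of basis vectors of $\mathcal H_{\ell-1}$. Equivalently, they are rooted trees of height at most $\ell$ whose vertices at depth $\ell$ carry basis vectors of $\mathcal H_0$. A leaf at smaller depth, including a lone root, stands for the empty multiset, that is, for $\mathbb 1$.

A leaf carrying a vector other than $\mathbb 1$ is a *signal leaf*. All other leaves are *constant leaves*. The *shape* $\tau$ of a tree records which leaves are signal leaves but forgets the vectors they carry. Write $s(\tau)$, $c(\tau)$ and $|\tau|$ for the numbers of signal leaves, constant leaves and vertices. Then

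$$|\tau|\le1+L\big(c(\tau)+s(\tau)\big). \tag{8}$$

Grouping basis vectors by shape gives $\mathcal H_L=\bigoplus_\tau\mathcal H_\tau$ and $F=\sum_\tau F_\tau$.

Placing vectors at the signal leaves and taking iterated symmetric products defines a linear surjection $J_\tau:(\mathbb 1^\perp)^{\otimes s(\tau)}\to\mathcal H_\tau$, where $\mathbb 1^\perp\subset\mathcal H_0$. For a contraction $P=1\oplus P^\circ$ of $\mathcal H_0=\mathbb R\mathbb 1\oplus\mathbb 1^\perp$, let $P_\ell$ be the result of applying $\Gamma$ to it $\ell$ times. By construction,

$$P_LJ_\tau=J_\tau(P^\circ)^{\otimes s(\tau)}. \tag{9}$$

So $P_L$ preserves $\mathcal H_\tau$. Rescaling $P^\circ$ to norm one shows that $P_L$ has norm at most $\|P^\circ\|^{s(\tau)}$ there.

A permutation $\pi$ of the input neurons acts orthogonally on $\mathcal H_0$ and fixes $\mathbb 1$. By (6), (W2) and induction,

$$F_\tau(\pi X)=\pi_LF_\tau(X). \tag{10}$$

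**The tangent kernel.** For $C^1$ neurons with bounded derivatives, the tangent kernel is $\Theta=\mathbf a^\top\boldsymbol\Theta^L\mathbf a$, where $\boldsymbol\Theta^0=\mathbf Q^0$ and

$$\boldsymbol\Theta^\ell=\mathbf Q^\ell+\sigma_\ell^2\,\mathbb E\big[\nabla\Psi_\ell(\mathbf H)\,\mathbf A_{\ell-1}\boldsymbol\Theta^{\ell-1}\mathbf A_{\ell-1}^\top\nabla\Psi_\ell(\mathbf H')^\top\big]. \tag{11}$$

Here $\mathbf H,\mathbf H'$ are the limiting drives on $X,X'$.

**Lemma A.1** (Tangent kernel). $\Theta(X,X')=\sum_\tau|\tau|\,\langle F_\tau(X),F_\tau(X')\rangle$.

*Proof.* For $0<z\le1$, let $Z_\ell$ multiply each tree by $z^{|\tau|}$. Then $Z_0=zI$ and $Z_\ell=z\,\Gamma(Z_{\ell-1})$. Let $\mathbf Q_z^\ell$ have entries $\langle S_t^\ell(X),Z_\ell S_q^\ell(X')\rangle$. By (W2), $\mathbf Q^\ell_z=z\,\mathbb E[\Psi_\ell(\mathbf H)\Psi_\ell(\mathbf H')^\top]$, where the drives keep their marginals and have cross-covariance $\sigma_\ell^2\mathbf A_{\ell-1}\mathbf Q_z^{\ell-1}\mathbf A_{\ell-1}^\top$.

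By Price's (1958) identity, the derivative of $\mathbb E[g(\mathbf Y)g'(\mathbf Y')]$ with respect to $\operatorname{Cov}(Y_t,Y'_q)$ is $\mathbb E[\partial_tg\,\partial_qg']$. Hence the left derivatives of $\mathbf Q^\ell_z$ at $z=1$ satisfy (11). For $X=X'$, monotone convergence gives the claim and shows that the sum is finite. Cauchy–Schwarz and dominated convergence give it for $X\ne X'$. □

### A.2 Large trees are weak

Let $V(X)$ be the projection onto $\mathbb 1^\perp$ of the span of the vectors $S_t^0(X)$. Put $\eta(X,X')=\|P_{V(X)}P_{V(X')}\|$, the largest sample canonical correlation of the two rasters.

**Lemma A.2** (Typical inputs). *Under Assumption 1, outside an event of negligible probability, (4) holds for $\ell=0$ and $\eta(X,X')\le d^{-\alpha/4}$.*

*Proof.* By Hoeffding's inequality, at least $\delta d$ inputs are silent except with probability $e^{-2\delta^2d}$. This gives (4).

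Let $\mathbf m$ and $\boldsymbol\Sigma$ be the mean and covariance of $\nu$. Cauchy–Schwarz gives $2\delta\mathbf Q_\nu\preceq\boldsymbol\Sigma\preceq\mathbf Q_\nu$. Working in their common range, put $\mathbf z_i=\boldsymbol\Sigma^{-1/2}(\mathbf x_i-\mathbf m)$. The vectors $\boldsymbol\zeta_i=(1,\mathbf z_i,\mathbf z_i')$ are iid with identity second moment. They satisfy $|\boldsymbol\zeta_i|^2\le B=O(d^{1-\alpha}/\delta)$, so their dimension is at most $B$. The matrix Chernoff inequality (Tropp, 2012) gives, for $0<\epsilon<1$,

$$\mathbb P\Big[\Big\|d^{-1}\sum_i\boldsymbol\zeta_i\boldsymbol\zeta_i^\top-\mathbf I\Big\|>\epsilon\Big]\le2B\,e^{-\epsilon^2d/(3B)} .$$

This is negligible for $\epsilon=d^{-\alpha/3}$. Off this event, take unit vectors $\mathbf u,\mathbf u'$. The centered versions of $(\mathbf u^\top\mathbf z_i)_i$ and $(\mathbf u'^\top\mathbf z'_i)_i$ have squared norms at least $1-\epsilon-\epsilon^2$ and inner product at most $\epsilon+\epsilon^2$. Their multiples exhaust $V(X)$ and $V(X')$. So $\eta\le2\epsilon\le d^{-\alpha/4}$ for large $d$. □

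**Lemma A.3** (Signal leaves). $|\langle F_\tau(X),F_\tau(X')\rangle|\le\eta(X,X')^{s(\tau)}\,\|F_\tau(X)\|\,\|F_\tau(X')\|$.

*Proof.* Let $P=1\oplus P_{V(X)}$ and $P'=1\oplus P_{V(X')}$. By (6), (W1) and induction, the coordinates of $\mathbf S^\ell(X)$ lie in the range of the orthogonal projection $P_\ell$. Since $P_L$ preserves every $\mathcal H_\tau$, it fixes $F_\tau(X)$. Likewise $P'_L$ fixes $F_\tau(X')$. The inner product therefore equals $\langle F_\tau(X),(PP')_LF_\tau(X')\rangle$, and the norm bound after (9) applies. □

**Lemma A.4** (Constant leaves). *Put $y=1+\delta^L/2$. If (4) holds at $X$ for $0\le\ell<L$, then*

$$\sum_\tau y^{c(\tau)}2^{-s(\tau)}\|F_\tau(X)\|^2\le2 .$$

*Proof.* On each $\mathcal H_\ell$, let $\Omega_\ell$ be the diagonal operator that multiplies a tree by $(y^{c}2^{-s})^{1/2}$. It multiplies $\mathbb 1$ by $\sqrt y$. Leaf counts add over the children of the root, so for $j\ge1$ it acts on $\operatorname{Sym}^j\mathcal H_{\ell-1}$ as $\Omega_{\ell-1}^{\otimes j}$.

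Let $E_\ell$ be the span of the coordinates of $\mathbf A_\ell\mathbf S^\ell(X)$. Condition (4) says that $\langle v,\mathbb 1\rangle^2\le1-\delta$ for unit $v\in E_\ell$. We claim that

$$\|\Omega_\ell v\|^2\le\kappa_\ell:=y-\delta^{\ell+1}/2\qquad\text{for unit }v\in E_\ell,\quad0\le\ell<L. \tag{12}$$

Note that $\kappa_\ell\le1$ in this range. Write $\omega=\langle v,\mathbb 1\rangle^2$. For $\ell=0$,

$$\|\Omega_0v\|^2=\omega y+(1-\omega)/2\le y-\delta(y-\tfrac12)\le\kappa_0 .$$

Suppose (12) holds at $\ell-1$. Then $\Omega_{\ell-1}^{\otimes j}$ has squared norm at most $\kappa_{\ell-1}^j\le\kappa_{\ell-1}$ on $E_{\ell-1}^{\otimes j}$, for every $j\ge1$. Hence every unit $v\in\bigoplus_j\operatorname{Sym}^jE_{\ell-1}$ satisfies

$$\|\Omega_\ell v\|^2\le\omega y+(1-\omega)\kappa_{\ell-1}=y-(1-\omega)\delta^\ell/2. \tag{13}$$

By (6) and (W1), this space contains $E_\ell$. For $\ell<L$ we have $1-\omega\ge\delta$ on $E_\ell$, which proves (12). For $\ell=L$ the space contains $F(X)$, and (13) gives $\|\Omega_LF(X)\|^2\le y\|F(X)\|^2\le2$. □

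### A.3 Proof of Theorem 3.2

Let $\mathsf t_L(m)$ count unlabeled rooted trees of height at most $L$ with at most $m$ vertices. Then

$$\mathsf t_1(m)=m,\qquad\log\mathsf t_2(m)\asymp\sqrt m,\qquad\log\mathsf t_L(m)\asymp\frac m{\log_{(L-2)}m}\quad(L\ge3). \tag{14}$$

Trees of height at most two are integer partitions, so the second estimate is that of Hardy & Ramanujan (1918). The third follows from Pach et al. (2013). They prove that the logarithm of the number of $m$-vertex rooted trees of height $L\ge3$ is asymptotic to $(\pi^2/6)\,m/\log_{(L-2)}m$.

We treat both kernels together. Put $w(\tau)=1$ for $K$ and $w(\tau)=|\tau|$ for $\Theta$. By Lemma A.1, $\widetilde F=\sum_\tau\sqrt{w(\tau)}\,F_\tau$ is a feature map for the kernel in question, and $\|\widetilde F\|^2\le d^p$. Choose an integer $k\ge4(2p+1)/\alpha$, and let $N=\lceil C_1\log d\rceil$ with $C_1$ to be fixed. Split $\widetilde F$ orthogonally into three parts:

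- $F_{\rm sig}$, on shapes with $s>k$;
- $F_{\rm con}$, on shapes with $s\le k$ and $c>N$;
- $F_{\rm low}$, on shapes with $s\le k$ and $c\le N$.

Let $\phi\in\mathcal M_r$ have $\|\phi\|_2=1$.

**Many signal leaves.** By Lemma A.3 and Cauchy–Schwarz, $|\langle F_{\rm sig}(X),F_{\rm sig}(X')\rangle|\le d^p\eta^{k+1}$. Since $\eta\le1$, Lemma A.2 gives, for large $d$,

$$\|\mathbb E[\phi F_{\rm sig}]\|^2=\mathbb E\big[\phi(X)\phi(X')\langle F_{\rm sig}(X),F_{\rm sig}(X')\rangle\big]\le d^p\big(\mathbb E\,\eta^{2k+2}\big)^{1/2}\le d^{-p-1}.$$

**Many constant leaves.** By Assumption 2, Lemmas A.2 and A.4, and (8), outside a negligible event

$$\|F_{\rm con}(X)\|^2\le2^{k+1}\sup_{c>N}\,\big(1+L(c+k)\big)y^{-c}.$$

Take $C_1=(p+2)/\log y$. On the exceptional event we use $\|F_{\rm con}\|^2\le d^p$. Then, for large $d$,

$$\|\mathbb E[\phi F_{\rm con}]\|^2\le\mathbb E\|F_{\rm con}\|^2\le d^{-p-1}.$$

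**Small trees have small rank.** Let $\mathfrak S$ be the group of permutations of the inputs that fix $1,\dots,r$. It preserves $\phi$ and the law of $X$. By (10), $\mathbb E[\phi F_\tau]$ is an $\mathfrak S$-invariant vector of $\mathcal H_\tau$. By (9) and averaging over $\mathfrak S$, every such vector is the image under $J_\tau$ of an invariant tensor in $(\mathbb 1^\perp)^{\otimes s}\subset(\mathbb R^d)^{\otimes s}$.

The invariant tensors in $(\mathbb R^d)^{\otimes s}$ have dimension equal to the number of $\mathfrak S$-orbits on $\{1,\dots,d\}^s$. Every orbit meets $\{1,\dots,r+s\}^s$. For $s\le k$, the linear map $\phi\mapsto\mathbb E[\phi F_\tau]$ therefore has rank at most $(r+k)^k$, whatever the value of $T$.

For $L=1$, at most $(N+1)(k+1)$ shapes occur in $F_{\rm low}$. For $L\ge2$, such a shape is a tree with at most $m=1+L(N+k)$ vertices, of which at most $k$ are marked. There are at most $(m+1)^k\,\mathsf t_L(m)$ of these. By (14), the map $\phi\mapsto\mathbb E[\phi F_{\rm low}]$ has rank at most $B_L(C)$, with $C$ depending only on $L,r,p,\alpha,\delta$.

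**Conclusion.** For unit $\phi$ in the null space of this map, (7) gives $\Lambda(\phi)\le2d^{-p-1}<d^{-p}$. That space has codimension at most $B_L(C)$ in $\mathcal M_r$. The Courant–Fischer theorem gives (5). □

### A.4 Proof of Proposition 3.1

Let $N^\ell$ denote the spike count of a neuron in layer $\ell$. Below, $\mathbb E$ averages over neurons at fixed $X$. The input counts are iid with bounded moments. Markov's inequality, applied to high even moments of their centered empirical mean square, shows that $\mathbb E(N^0)^2$ is at most a constant outside a negligible event.

It suffices to show that a constant bound on $\mathbb E(N^{\ell-1})^2$ gives a constant bound on $\mathbb E(N^\ell)^2$ and a positive constant lower bound on $\mathbb P[N^\ell=0]$. Put

$$g_t=\sum_{q\le t}\lambda^{-q}(\mathbf A_{\ell-1}\mathbf S^{\ell-1})_q,\qquad v_t=\mathbb Eg_t^2,\qquad Y_t=\sum_{q\le t}\lambda^{-q}H^\ell_q .$$

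The hypotheses give $0\le g_1\le\dots\le g_T\le CN^{\ell-1}$. So $v_T\le\bar v$ for a constant $\bar v$, and $Y_t\le\sigma_\ell W_\ell(g_t)+|\mu_\ell|\sqrt{v_t}$.

For $q\le t$ we have $\mathbb E[g_tg_q]\ge v_q$. Thus $W_\ell(g_t)$ has the same variances as a standard Brownian motion $\mathsf B$ at the times $v_t$, and covariances at least as large. Slepian's (1962) inequality says that it is then at least as likely to stay below any given barrier. Hence $Y^*=\max_tY_t$ is stochastically dominated by

$$M=\max_{0\le v\le\bar v}\big(\sigma_\ell\mathsf B_v+|\mu_\ell|\sqrt v\big).$$

The law of $M$ does not depend on $d$ or $T$, and $\mathbb EM^2<\infty$. Also $\mathbb P[M\le\vartheta/2]>0$, because Wiener measure charges every uniform neighborhood of the path $-|\mu_\ell|\sqrt v/\sigma_\ell$.

By (2), $\lambda^{-t}u_t=Y_t-\rho\sum_{q\le t}\lambda^{-q}s_{q-1}$. If the neuron fires, then $Y_t\ge\vartheta+\rho(N^\ell-1)$ at its last spike. So it is silent when $Y^*<\vartheta$, and $N^\ell\le1+\max(Y^*,0)/\rho$. Both required bounds follow. □

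### A.5 Proof of Theorem 3.3

**Lemma A.5** (Stability of Hermite products). *Let $h$ be a normalized Hermite product of degree at most $m$. Let $\bar h$ be $h$ clipped to $[-B,B]$ and rounded with error at most $1/B$. Let $\mathbf Z,\mathbf Z'$ be centered and jointly Gaussian, with $\mathbf Z$ standard and $\|Z_a-Z'_a\|_{L^2}\le\epsilon\le1/(4m)$ for all $a$. Then*

$$\|\bar h(\mathbf Z')-h(\mathbf Z)\|_{L^2}\le3^m(4m\epsilon+2/B).$$

*Proof.* At most $m$ coordinates enter $h$. Let $\boldsymbol\Delta$ be $\mathbf Z'-\mathbf Z$ restricted to them. The tensor of $j$-th derivatives satisfies $\mathbb E|D^jh(\mathbf Z)|^2\le m^j$. By (W3), its $L^4$ norm is at most $3^{m/2}m^{j/2}$, and that of $|\boldsymbol\Delta|^j$ is at most $(4jm\epsilon^2)^{j/2}$. Taylor's formula, Hölder's inequality and $j^{j/2}\le j!$ give

$$\|h(\mathbf Z')-h(\mathbf Z)\|_{L^2}\le3^{m/2}\sum_{j\ge1}(2m\epsilon)^j\le3^{m/2}\,4m\epsilon .$$

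Clipping is 1-Lipschitz, and it changes $h(\mathbf Z)$ by at most $\|h\|_{L^4}^2/B\le3^m/B$ in $L^2$. Rounding adds at most $1/B$. □

**Trees.** Let $N=\lfloor c_0\log d\rfloor$, with $c_0>0$ small. Let $\mathcal T_\ell$ be the set of rooted trees with at most $N$ leaves, all at depth exactly $\ell$. List $\mathcal T_L$ as $\tau_1,\dots,\tau_D$, and let $m_j$ be the number of leaves of $\tau_j$.

Given a tree of height at most $L$, attach one new path down to depth $L$ at each vertex of smaller depth. This map is injective, since it can be undone recursively from the root. It turns $m$ vertices into $m$ leaves. So $\mathsf t_L(N)\le D\le\mathsf t_L(1+LN)$, and (14) gives $B_L(c)\le D=d^{o(1)}$ for some $c>0$. Also $|\mathcal T_\ell|\le D$ for $\ell\le L$.

For a unit $u\in\mathcal H_0$ and $\tau\in\mathcal T_\ell$, define $\tau[u]\in\mathcal H_\ell$ recursively. It is $u$ if $\ell=0$. Otherwise it is the normalized Hermite product in the variables $W_\ell(\tau'[u])$, with degrees equal to the multiplicities of the children $\tau'$ of the root. For $\xi\in\mathcal H_0$ put $\xi^{(0)}=\xi$ and $\xi^{(\ell)}=W_\ell(\xi^{(\ell-1)})$. Induction with the Hermite orthogonality relations gives, for unit $u,u'$,

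$$\langle\tau[u],\tau'[u']\rangle=\mathbf 1\{\tau=\tau'\}\,\langle u,u'\rangle^{\#\text{leaves}(\tau)},\qquad\langle\xi^{(\ell)},\tau[u]\rangle=0\ \text{ if }\xi\perp u. \tag{15}$$

**Inputs.** Divide the horizon into windows $0,\dots,L$ of $T_0=\lfloor\sqrt d\rfloor$ bins, and use the latency code in window $0$. Assumption 1 holds. On a train with a spike at $t$, put $e_0=\sqrt2$ and $e_j=2\cos(2\pi jt/T_0)$ for $1\le j\le D$. On the silent train all $e_j$ are zero. These functions are orthonormal in $L^2(\nu)$.

Let $\xi_j=(e_j(\mathbf x_i))_i\in\mathcal H_0$. By Hoeffding's inequality, outside a negligible event their Gram matrix is entrywise within $d^{-2/5}$ of the identity. Call such $X$ *typical*. For typical $X$, Gram–Schmidt gives orthonormal vectors $u,\tilde\xi_1,\dots,\tilde\xi_D$ within $d^{-1/4}$ of $\xi_0,\xi_1,\dots,\xi_D$. Each $\tilde\xi_j$ is supported on the spiking inputs and is orthogonal to their indicator, so $\tilde\xi_j\perp\mathbb 1$. Moreover $\langle u,\mathbb 1\rangle=2^{-1/2}+O(d^{-2/5})$.

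**The network.** For $\ell<L$, the *ideal features* of layer $\ell$ are $\tau[u]$ for $\tau\in\mathcal T_\ell$, together with $\tilde\xi_1^{(\ell)},\dots,\tilde\xi_D^{(\ell)}$. They are orthonormal by (15). The ideal features of layer $L$ are the products $\tau_j[u]\,\tilde\xi_j^{(L)}$. For $\ell\ge1$, every ideal feature is a normalized Hermite product $h$, of degree between $1$ and $N+1$, in $W_\ell$ of the preceding ideal features. The polynomial $h$ does not depend on $X$.

Take $\mu_\ell=0$, $\sigma_\ell=1$ and $\mathbf b_\ell=\mathbf 0$. The filter $\mathbf A_0$ writes the linear statistics $e_0,\dots,e_D$ into the first half of window $1$. A neuron of layer $\ell$ reads the first half of window $\ell$ and evaluates each $\bar h$, with $B=d^{1/4}$. In the second half it emits the binary digits of the positive and negative parts of these numbers. This needs $O(D\log d)=o(T_0)$ bins. The filter $\mathbf A_\ell$ decodes the digits linearly into the first half of the next window. All these maps are causal. The readout decodes and sums the $D$ numbers of the last layer, so $\|F\|\le2Dd^{1/4}$. We normalize at the end.

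By Lemma A.5 and induction, for typical $X$ every actual feature is within $C^Nd^{-1/4}$ of its ideal, where $C=C(L)\ge1$. Fix $c_0$ so that $(2C)^N\le d^{1/8}$; this also ensures the lemma's hypothesis on $\epsilon$. For $1\le\ell<L$ there are at most $2D$ ideal features, which are orthonormal and orthogonal to $\mathbb 1$. Assumption 2 follows. Also, $F$ is within $DC^Nd^{-1/4}$ of

$$F^\circ=\sum_j\tau_j[u]\,\tilde\xi_j^{(L)}.$$

**Recovering the frequencies.** For $w\in\mathbb 1^\perp$, the vector $v_j(w)=\tau_j[\mathbb 1]\,w^{(L)}$ has norm $\|w\|$, since its two factors are independent. By (15), each $\tilde\xi_i^{(L)}$ is independent of the Gaussian variables entering $\tau_i[u]$ and $\tau_j[\mathbb 1]$. Gaussian integration by parts in $\tilde\xi_i^{(L)}$, followed by (15), gives

$$\langle F^\circ,v_j(w)\rangle=\sum_i\langle\tilde\xi_i,w\rangle\,\langle\tau_i[u],\tau_j[\mathbb 1]\rangle=\langle u,\mathbb 1\rangle^{m_j}\langle\tilde\xi_j,w\rangle .$$

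For every $X$, define $R_j(X)\in\mathbb 1^\perp$ by $\langle R_j(X),w\rangle=\langle F(X),v_j(w)\rangle$. Then $\|R_j-2^{-m_j/2}\xi_j\|$ is $O(DC^Nd^{-1/4})$ for typical $X$, and is polynomially bounded for all $X$. By (10), $R_j(\pi X)=\pi R_j(X)$. All coordinates of the difference therefore have the same mean square, and

$$\mathbb E\big(R_j(X)_1-2^{-m_j/2}e_j(\mathbf x_1)\big)^2=\mathbb E\|R_j-2^{-m_j/2}\xi_j\|^2=O(D^2C^{2N}d^{-1/2}).$$

The coordinate $R_j(X)_1$ equals $\langle F(X),v_j(w)\rangle$ for $w=(d,0,\dots,0)-\mathbb 1$, and $\|w\|\le\sqrt d$.

Let $\phi=\sum_{j\ge1}a_je_j(\mathbf x_1)$ have norm one, and put $f=\sum_ja_j2^{m_j/2}R_j(\cdot)_1$. Then $\|f-\phi\|_2\le d^{-1/8+o(1)}$, so $\mathbb E[f\phi]\ge1/2$. After dividing $F$ by $2Dd^{1/4}$ we have $\|f\|_K^2\le4D^32^Nd^{3/2}$. Hence $\Lambda(\phi)\ge d^{-13/8-o(1)}\ge d^{-2}$ on the unit sphere of a $D$-dimensional subspace of $\mathcal M_1$. □

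### A.6 Proof of Theorem 3.4

**The algorithm.** The following argument is standard (Cesa-Bianchi et al., 1996). Let $F$ be any feature map with $\|F\|\le1$. Put $w_1=0$ and $w_{b+1}=w_b-\frac12e_bF(X_b)$, where $e_b=\langle w_b,F(X_b)\rangle-y_b$ and $y_b$ is the label. Return $\bar f=n^{-1}\sum_{b\le n}\langle w_b,F(\cdot)\rangle$. For any vector $v$, with errors $e_b^*=\langle v,F(X_b)\rangle-y_b$,

$$\|w_{b+1}-v\|^2\le\|w_b-v\|^2-e_b(e_b-e_b^*)+\tfrac14e_b^2\le\|w_b-v\|^2-\tfrac12e_b^2+(e_b^*)^2 .$$

Taking $v=0$ gives $\|\bar f\|_K^2\le\sum_by_b^2$, as used in Section 3.1. For $y_b=\phi(X_b)$, summing over $b$ and applying Jensen's inequality gives

$$\mathbb E\|\bar f-\phi\|_2^2\le2\|v\|^2/n+2\|\langle v,F\rangle-\phi\|_2^2. \tag{16}$$

**The comparator.** Let a hidden neuron have weights $g_i/\sqrt d$ and delays $T-q_i$, with the $q_i$ uniform on $\{1,\dots,T\}$. Put $M_0=d/(2T)\ge1$. Its output in the last bin is the feature

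$$F(X)=\mathbf 1\Big\{\sum_ig_i\,x_{i,q_i}\ge\tfrac12\sqrt{M_0}\Big\}\in L^2(g,q).$$

For $J\subseteq\{1,\dots,r\}$, let $\phi^J$ be $\phi$ with the trains outside $J$ replaced by silence. Then $\|\phi^J\|_2^2\le2^r\|\phi\|_2^2$. Put $\phi_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\phi^J$, so that $\phi=\sum_I\phi_I$ and $\|\phi_I\|_2\le C_r\|\phi\|_2$. The function $\phi_I$ depends only on the trains in $I$. It vanishes unless all of them spike, and then equals some function $c_I(t_I)$ of their spike times.

Fix $I$, let $j=|I|$, and let $\Phi$ be the standard normal distribution function. The number $\beta_j=\Phi^{(j)}(-1/2)$ is nonzero, because Hermite polynomials are monic with integer coefficients and so cannot vanish at $-1/2$. Put

$$v_I=\beta_j^{-1}T^jM_0^{j/2}\,c_I(q_I)\prod_{i\in I}g_i,\qquad\text{so that}\qquad\|v_I\|^2=\beta_j^{-2}(dT)^j\|\phi_I\|_2^2 .$$

Let $M=\sum_ix_{i,q_i}$, and define $\chi_j(z)=\beta_j^{-1}z^{-j/2}\,\Phi^{(j)}\big(-1/(2\sqrt z)\big)$ for $z>0$, with $\chi_j(0)=0$. Differentiating $\mathbb E_gF(X)$ with respect to the means of the $g_i$, $i\in I$, gives

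$$\mathbb E_g\Big[F(X)\prod_{i\in I}g_i\Big]=\beta_jM_0^{-j/2}\chi_j(M/M_0)\prod_{i\in I}x_{i,q_i}.$$

Averaging over $q_I$ selects $q_I=t_I$. With $M'=\sum_{i\notin I}x_{i,q_i}$, we obtain

$$\langle v_I,F(X)\rangle=\phi_I(X)\;\mathbb E_q\,\chi_j\big((j+M')/M_0\big).$$

The function $\chi_j$ is bounded, is smooth near $1$, and has $\chi_j(1)=1$. So $|\chi_j(z)-1|\le C_r|z-1|$ for all $z\ge0$. Jointly over $X$ and $q$, the variable $M'$ is binomial with parameters $d-j$ and $1/(2T)$, and is independent of the trains in $I$. Hence

$$\|\langle v_I,F\rangle-\phi_I\|_2^2\le C_r\|\phi_I\|_2^2\;\mathbb E\Big(\frac{j+M'}{M_0}-1\Big)^2\le C_r'\,\frac Td\,\|\phi_I\|_2^2 .$$

Substituting $v=\sum_Iv_I$ into (16) proves the theorem. □
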